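# How to Marginalize Squared Circuits Without Orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

A squared circuit models a distribution proportional to $|c(\mathbf x)|^2$, where $c$ is a smooth and decomposable circuit with complex weights. If $c$ combines several partitionings of its variables, computing marginals is #P-hard in general. Loconte, Javaloy and Vergari compute them in polynomial time under four conditions that prevent different branches of $c$ from interfering. We show that much less is needed when a relative error $\varepsilon$ is allowed. Every marginal of every such circuit can be approximated in randomized time polynomial in the circuit size, $1/\varepsilon$, and a measure $\kappa$ of destructive interference, which equals $1$ under their conditions. As a result, orthonormal input functions can be replaced by any well-conditioned family. All four conditions can be dropped under inverse-polynomial noise in the weights. Without noise, the fourth condition can be dropped for all but a small fraction of the evidence. The main tool is a population Markov chain that generates nearly independent samples from a spectral gap on additive functions alone.

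## 1 Introduction

Squaring a circuit lets a probabilistic model use negative and complex weights while remaining non-negative (Loconte et al., 2024). The cost appears at inference time. Marginalization requires inner products between sub-circuits, and these are #P-hard to compute when the sub-circuits split their variables differently (Vergari et al., 2021). Squared circuits have therefore mostly been built on a single hierarchy of variables, as tree tensor networks are.

Loconte, Javaloy and Vergari (2025), henceforth LJV, lift this restriction. Their marginalization theorem allows several hierarchies, provided the circuit satisfies four conditions, (U1)–(U4), under which the difficult inner products vanish. These conditions are strong. They require all input functions over a variable to be orthonormal, which excludes Gaussian bumps. They also prevent any layer from being reused. Most importantly, they leave no interference between the branches of a sum once any of its variables has been integrated out.

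We ask whether marginalization stays tractable when the branches do interfere. For a sum of a few tensor networks with mild cancellation, the overlaps can be estimated by sampling (Van den Nest, 2011). Applied recursively, however, this approach pays a sampling overhead at every level of the circuit. Polynomial-time schemes for decomposable circuits of arbitrary depth are known for counting satisfying assignments (Meel and de Colnet, 2026), where nothing cancels. We give a scheme that handles cancellations, arbitrary partitionings and arbitrary depth together.

**Our contributions** are as follows.

**(i)** We define the *interference* $\kappa$ of a marginal query (§2). We approximate any marginal to relative error $\varepsilon$ in time $\mathrm{poly}(|c|,\kappa,1/\varepsilon)$, assuming none of (U1)–(U4) (§3). Every query covered by the theorem of LJV has $\kappa=1$.

**(ii)** We bound $\kappa$ to obtain polynomial-time algorithms in the three new settings below (§4).

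| Assumptions | Queries | Guarantee | Source |
|---|---|---|---|
| (U1)–(U4) | all | exact | LJV |
| (U4), well-conditioned inputs | all | relative error | Thm. 2 |
| none of (U1)–(U4) | all | relative error, for the model with $1/\mathrm{poly}$ noise | Thm. 3 |
| (U1)–(U3) | all variable subsets, most evidence | relative error | Thm. 4 |

**(iii)** We show that exact marginalization is #P-hard in the settings of Thms. 2 and 4, so approximation is needed there (§4).

The improvement is in the class of circuits covered. Our polynomial has high degree, and the algorithm of LJV is faster when (U1)–(U4) hold.

## 2 From Unitary Circuits to Interference

We use the layered circuits of LJV.

**Definition 1 (Tensorized circuit).** A circuit $c$ over variables $\mathbf X$ is an acyclic graph of layers. A layer $\ell$ computes a vector of functions, its *units*, of the variables in its scope $\mathrm{sc}(\ell)$. There are three types.

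- An *input layer* lists square-integrable functions of one variable.
- A *product layer* is the Kronecker product $\ell_1\otimes\ell_2$ or the Hadamard product $\ell_1\odot\ell_2$ of two layers with disjoint scopes (*decomposability*).
- A *sum layer* is $\sum_j W_j\ell_j$, where the $W_j$ are complex matrices and the $\ell_j$ have a common scope (*smoothness*). We call each connection to an input $\ell_j$ a *block*.

The output layer has one unit and scope $\mathbf X$. The size $|c|$ counts units and scalar connections.

A scalar circuit is the case in which each layer has one unit. We say that $\ell'$ is *below* $\ell$ if it belongs to the sub-circuit rooted at $\ell$, allowing $\ell'=\ell$.

A *query* consists of a set $\mathbf Z\subseteq\mathbf X$ and an assignment $\mathbf y$ to $\mathbf Y=\mathbf X\setminus\mathbf Z$. Its answer is

$$p(\mathbf y)=\int |c(\mathbf y,\mathbf z)|^2\,d\mathbf z .$$

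The partition function is the case $\mathbf Z=\mathbf X$. Normalized marginals and conditionals are ratios of two answers.

**The unitarity conditions.** LJV consider the following properties.

- **(U1)** For each variable, the input functions over it, taken across all input layers, are orthonormal.
- **(U2)** Each sum layer has a variable $X$ in its scope such that no input layer over $X$ is below two of its inputs.
- **(U3)** Each sum layer satisfies $\sum_jW_jW_j^\dagger=I$.
- **(U4)** The property in (U2) holds for every variable in the scope of the sum layer.

Their Theorem 2 states that (U1)–(U3) imply $\int|c|^2=1$. Their Theorem 3 computes $p(\mathbf y)$ exactly under (U1)–(U4), in time

$$O\big(|\phi_{\mathbf Y}\setminus\phi_{\mathbf Z}|\,S_{\max}+|\phi_{\mathbf Y}\cap\phi_{\mathbf Z}|\,S_{\max}^2\big).$$

Here $\phi_\star$ is the set of layers whose scope meets $\star$, and $S_{\max}$ is the largest number of connections into a layer.

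**The contribution of a layer.** An *induced tree* of $\ell$ is obtained by descending from $\ell$, following both inputs of each product layer and one block of each sum layer. By decomposability, it reaches any layer along at most one path. Evaluating only the chosen blocks gives the *term* of the tree, and $\ell$ is the sum of these terms.

Let $\ell^{[\ell']}$ be the sum of the terms whose trees contain $\ell'$. This is what $\ell$ loses when the output of $\ell'$ is set to zero. For a block $e$, define $\ell^{[e]}$ in the same way.

Fix a query. For a vector-valued function $f$, let

$$G(f)=\int f(\mathbf y,\mathbf z)f(\mathbf y,\mathbf z)^\dagger\,d\mathbf z$$

be its Gram matrix. The integral is over the variables of $\mathbf Z$ in the scope of $f$. Norms of functions refer to the same integral, so $\|v^\dagger f\|^2=v^\dagger G(f)v$.

**Definition 2 (Interference).** The interference of a query is the least $\kappa\in[1,\infty]$ such that

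$$G\big(\ell^{[\ell']}\big)\preceq\kappa^2\,G(\ell)\tag{1}$$

whenever $\ell'$ is below $\ell$ and $\mathrm{sc}(\ell')$ meets $\mathbf Z$.

For example, if $c=\alpha+\beta$ for two product layers, then $\kappa\ge\|\alpha\|/\|\alpha+\beta\|$. This ratio is large only if $\alpha$ and $\beta$ almost cancel. Negative weights do not by themselves increase $\kappa$. In a tree tensor network every sum layer has a single input, so $\kappa=1$ for all weights.

## 3 Relaxing Orthogonality via Bounded Interference

An *$\varepsilon$-estimate* of $a\ge0$ is a number in $[(1-\varepsilon)a,(1+\varepsilon)a]$. Throughout, $\varepsilon,\delta\in(0,\tfrac12]$. As in LJV, time counts arithmetic operations.

**Theorem 1.** *There is a randomized algorithm that takes a smooth and decomposable circuit $c$, a query $(\mathbf Z,\mathbf y)$ and an upper bound $\kappa$ on its interference. With probability at least $1-\delta$, it returns an $\varepsilon$-estimate of $p(\mathbf y)$. It runs in time*

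$$\mathrm{poly}\big(|c|,\kappa,1/\varepsilon,\log(1/\delta)\big).$$

*If $p(\mathbf y)>0$ and each variable in $\mathbf Z$ takes at most $q$ values, one can also sample from $|c(\mathbf y,\cdot)|^2/p(\mathbf y)$ within total variation distance $\delta$, in time $\mathrm{poly}(|c|,q,\kappa,\log(1/\delta))$.*

The degree of the polynomial does not depend on the depth, on the number of partitionings, or on how layers are shared. The proof is in Apps. A.1–A.4.

### 3.1 How to Sample Without Recursing

We estimate the Gram matrices of the layers from the bottom up. This requires samples from a suitable distribution on each scope. One sample for a new scope consumes polynomially many samples for smaller scopes. The difficulty is to keep these factors from multiplying along the depth of the circuit.

**A reversible dynamics.** Think of an assignment to a scope as a particle. A product layer that splits $S$ into $A$ and $B$ allows a particle $z$ on $S$ to break into $z_A$ and $z_B$, and allows the two to merge again. A telescoping identity shows that this dynamics has a spectral gap $1/\mathrm{poly}(|c|,\kappa)$ on *additive* functions, that is, on sums of functions of one particle each. The identity is linear in the terms of the circuit, so their signs do not matter.

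**Amplifying samples.** An additive gap does not imply that a Markov chain mixes. We show that it does give a gap on all low-degree functions of a large population of particles. A Chebyshev approximation then shows that low degrees suffice to describe the future of a few particles. A polynomial-size population in equilibrium can therefore emit many nearly independent samples, at a fixed cost per sample. We replenish the samples in this way after each scope, so the costs of the levels add.

## 4 Removing the Unitarity Conditions

**Non-orthogonal input functions.** We first drop (U3) and relax (U1). The dependence on the new parameter does not accumulate with depth.

**Theorem 2.** *Let $c$ satisfy (U4). Suppose that, for each variable, the Gram matrix of all input functions over it is nonsingular with condition number at most $\chi$. Then every query has interference at most $\sqrt\chi$. Hence every marginal has an $\varepsilon$-estimate computable in time $\mathrm{poly}(|c|,\chi,1/\varepsilon,\log(1/\delta))$, with failure probability at most $\delta$.*

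Condition (U1) gives $\chi=1$. The theorem also covers, for example, the Gaussian bumps $e^{-(x-2j)^2}$ for distinct integers $j$. Their Gram matrix is proportional to $(e^{-2(j-k)^2})_{j,k}$, so $\chi<2$ by Gershgorin's theorem.

**Arbitrary circuits with noise.** Severe cancellation does not survive a small amount of noise. Fix $\sigma\in(0,1]$. Let $c_r$ be $c$ with the matrix of each block $e$ multiplied by $1+\mathrm i\sigma r_e$, where the $r_e$ are independent uniform signs. The *dephased model* is

$$p_\sigma(\mathbf x)=\mathbb E_r\,|c_r(\mathbf x)|^2 .$$

This model keeps every cross term between two induced trees. It multiplies that term by $(1+\sigma^2)^h$, where $h$ is the number of blocks the trees share.

**Theorem 3.** *Let $c$ be any smooth and decomposable circuit, and fix any query.*

*(a) An $\varepsilon$-estimate of $\int p_\sigma(\mathbf y,\mathbf z)\,d\mathbf z$ can be computed in time $\mathrm{poly}(|c|,1/\sigma,1/\varepsilon,\log(1/\delta))$, with failure probability at most $\delta$.*

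*(b) Obtain $\tilde c$ by multiplying each scalar weight of $c$ by an independent uniform number in $[1-\sigma,1+\sigma]$. Given $\tilde c$, an $\varepsilon$-estimate of $\int|\tilde c(\mathbf y,\mathbf z)|^2d\mathbf z$ can be computed in time $\mathrm{poly}(|c|,1/\sigma,1/\varepsilon,1/\delta)$. The failure probability, over the perturbation and the algorithm, is at most $\delta$.*

Part (a) is a worst-case guarantee for all queries to a single model. Part (b) is a smoothed analysis in the sense of Spielman and Teng (2004).

**Unitary circuits without (U4).** Under (U1)–(U3), a circuit is normalized and may share layers, but the marginalization theorem of LJV does not apply. Dephasing changes such a circuit very little, so Thm. 3 gives a guarantee for the original model.

**Theorem 4.** *Let $c$ satisfy (U1)–(U3).*

*(a) For $\rho\in(0,1]$ and $\sigma^2=\rho/(2|c|)$, we have $p_\sigma\ge|c|^2$ pointwise and $\int p_\sigma\le1+\rho$. Thus $|c|^2$ is within total variation distance $\rho$ of a distribution whose marginals can all be estimated in time $\mathrm{poly}(|c|,1/\rho,1/\varepsilon,\log(1/\delta))$.*

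*(b) For every $\mathbf Z$, an $\varepsilon$-estimate of the noiseless marginal $p(\mathbf y)$ can be computed in time $\mathrm{poly}(|c|,1/\varepsilon,1/\delta)$. The failure probability, over the algorithm and over $\mathbf y\sim p$, is at most $\delta$.*

The error in (b) is relative, even though $p(\mathbf y)$ may be exponentially small.

**Exact computation.** Neither Thm. 2 nor Thm. 4 has an exact counterpart unless #P has polynomial-time randomized algorithms.

**Proposition 1.** *The following problems are #P-hard for circuits with finite domains and rational data.*

*(a) Computing the marginal of one binary variable under (U1)–(U3).*

*(b) Computing the partition function under (U2)–(U4) with $\chi<2$.*

The results of this section are proved in Apps. A.5–A.8.

## 5 Conclusion and Future Work

Approximate marginalization of squared circuits needs only a polynomial bound on destructive interference. Orthogonality gives such a bound, and so do well-conditioned inputs under (U4) and small amounts of noise.

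Two questions remain open. First, we do not know whether the dependence on $\kappa$ can be removed. In particular, we do not obtain polynomial-time relative estimates for every $\mathbf y$ in every noiseless circuit, even under (U1)–(U3). Second, the population size in our analysis is far too large for practical use, and we have not tried to optimize it.

# Appendix

## A Proofs

**Assumptions.** Arithmetic operations, comparisons, square roots and tosses of a coin with a given bias have unit cost. Input functions can be evaluated efficiently, and so can inner products of input functions over the same variable. For discrete variables, integrals are sums.

### A.1 Amplifying Samples with an Additive Gap

For a Markov kernel $Q$ that is reversible with respect to $\nu$, and a real function $F$, write

$$\mathcal E_Q(F)=\langle F,(I-Q)F\rangle_\nu=\tfrac12\sum_{\omega,\omega'}\nu(\omega)Q(\omega,\omega')\big(F(\omega)-F(\omega')\big)^2 .$$

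A function on a product space is *additive* if it has the form $U(\omega)=\sum_ju_j(\omega_j)$.

**Lemma A.1.** *Let $\nu=\nu_1\otimes\dots\otimes\nu_m$ have full support on a finite product space $\Omega$. Let $Q$ be $\nu$-reversible with non-negative spectrum. Suppose that, for some $\gamma\in(0,1]$,*

$$\mathcal E_Q(U)\ge\gamma\operatorname{Var}_\nu(U)\quad\text{for every additive }U.$$

*For $\eta\in(0,1)$, choose*

$$\lambda\ge\ln(3|\Omega|/\eta),\qquad N\ge400\,m^2\lambda^2/\gamma^3,\qquad T=\lceil4N\lambda/\gamma\rceil,$$

*with $N$ an integer. Given $N$ independent samples from $\nu$ and any $M$, one can use $MT$ steps of $Q$ to output $M$ points whose joint law is within total variation distance $M\eta$ of $\nu^{\otimes M}$.*

*Proof.* Write the samples as the columns of an $m\times N$ array. Its cells are independent, with joint law $\pi$. One step of the *population chain* $P$ chooses a uniform cell in each row, independently, and applies $Q$ to these $m$ cells. If $I$ denotes the chosen set of cells and $Q_I$ the corresponding kernel, then $P=\mathbb E_IQ_I$. So $P$ is $\pi$-reversible, with spectrum in $[0,1]$. We output the first column after every $T$ steps.

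**Step (i): a gap in low degree.** Every $F\in L^2(\pi)$ has an orthogonal decomposition $F=\sum_JF_J$ over sets of cells, where $F_J$ depends only on the cells in $J$ and has mean zero in each of them (Efron and Stein, 1981). The *degree* of $F$ is the largest $|J|$ with $F_J\ne0$. Let $\mathcal H$ be the space of mean-zero functions of degree at most $\gamma N/4$.

Fix $I$. Write $F=F^0+F^1+F^2$, collecting the components with $|J\cap I|=0$, $|J\cap I|=1$ and $|J\cap I|\ge2$. When the cells outside $I$ are fixed, $F^0$ is constant, and $F^1$ is additive with mean zero. Since $\sqrt{\mathcal E_{Q_I}}$ is a seminorm bounded by the $L^2$ norm,

$$\mathcal E_{Q_I}(F)\ge\tfrac12\mathcal E_{Q_I}(F^1)-\mathcal E_{Q_I}(F^2)\ge\tfrac\gamma2\|F^1\|^2-\|F^2\|^2 .$$

For fixed $J$, the variable $\xi=|J\cap I|$ is a sum of independent Bernoulli variables, with mean $t_J=|J|/N$. Hence $\mathbb E\,\xi(\xi-1)\le t_J^2$. It follows that $\Pr[\xi=1]\ge t_J-t_J^2$ and $\Pr[\xi\ge2]\le t_J^2/2$.

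Average over $I$. For $F\in\mathcal H$, every nonzero component has $1/N\le t_J\le\gamma/4$, so

$$\mathcal E_P(F)\ge\sum_J\Big(\frac\gamma2t_J-t_J^2\Big)\|F_J\|^2\ge\frac{\gamma}{4N}\|F\|^2 .$$

Let $\bar P:\mathcal H\to\mathcal H$ be $P$ followed by orthogonal projection onto $\mathcal H$. It is self-adjoint with spectrum in $[0,1-\gamma/(4N)]$. Therefore $\|\bar P^T\|\le e^{-\lambda}$.

**Step (ii): only low degrees matter.** We use the expansion of Carne (1985). Let $\mathsf T_j$ be the Chebyshev polynomials, and let $Y$ be a sum of $T$ independent uniform signs. The identity $\cos^T\theta=\mathbb E\cos(Y\theta)$ gives $x^T=\mathbb E\,\mathsf T_{|Y|}(x)$. Discard the terms with $|Y|>D:=\sqrt{2T\lambda}$. By Hoeffding's inequality, the remaining polynomial $h$, of degree at most $D$, satisfies

$$|x^T-h(x)|\le2e^{-\lambda}\quad\text{on }[-1,1].$$

For $a\in\Omega$, let $\varphi_a=\mathbf 1[\text{first column}=a]-\nu(a)$. This function has mean zero, norm at most $1$ and degree at most $m$. Applying $P$ preserves the mean. It raises the degree by at most $m$, because $Q_IF_J$ depends only on $J\cup I$. Since $T\le5N\lambda/\gamma$,

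$$m(D+1)\le5m\lambda\sqrt{N/\gamma}\le\gamma N/4 .$$

Thus $P^j\varphi_a\in\mathcal H$ for all $j\le D$, and so $h(P)\varphi_a=h(\bar P)\varphi_a$. Using the approximation for both operators,

$$\|P^T\varphi_a\|\le\|\bar P^T\varphi_a\|+4e^{-\lambda}\le5e^{-\lambda}.$$

**Step (iii): independence of the outputs.** Let $\mu_{\boldsymbol\omega}$ be the law of the first column after $T$ steps from the array $\boldsymbol\omega$. Then

$$\mathbb E_{\boldsymbol\omega\sim\pi}\,d_{\rm TV}(\mu_{\boldsymbol\omega},\nu)=\tfrac12\sum_a\mathbb E_\pi|P^T\varphi_a|\le\tfrac52|\Omega|e^{-\lambda}\le\eta .$$

Given the history up to time $(j-1)T$, the $j$-th output has law $\mu_{\boldsymbol\omega}$, where $\boldsymbol\omega$ is the array at that time. Unconditionally, this array has law $\pi$. Hence replacing the $j$-th output by an independent sample from $\nu$ changes the joint law of the first $j$ outputs by at most $\eta$. Induction on $j$ completes the proof. ∎

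### A.2 A Normal Form and Its Leverage Scores

Fix a query with interference at most $\kappa$. If $\mathbf Z$ is empty, we simply evaluate $c$. Otherwise we apply three polynomial-time transformations. Each preserves $p(\mathbf y)$ and (1).

1. **Substitute the evidence.** Layers whose scope misses $\mathbf Z$ become constant vectors. A product with one constant factor becomes a sum layer with one input. We delete the constant layers and intersect the other scopes with $\mathbf Z$.
2. **Remove Hadamard products.** Replace $\ell_1\odot\ell_2$ by $\ell_1\otimes\ell_2$, followed by a sum layer that selects the diagonal entries. An induced tree of an original layer contains one of these two layers exactly when it contains the other. The new Kronecker layer also satisfies (1), since $G(\ell_1^{[\ell']}\otimes\ell_2)=G(\ell_1^{[\ell']})\otimes G(\ell_2)$, and symmetrically.
3. **Make the domains finite.** For each variable, choose an orthonormal basis of the span of its input functions. Replace each input function by its coordinate vector, viewed as a function on a set of size at most $|c|$. These vectors are obtained by factoring the Gram matrix of the inputs. Tensor products of isometries are isometries, so the matrices in (1) are unchanged. We skip this step when sampling from given finite domains.

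Let $s=O(|c|^2)$ be the number of units in the resulting circuit. It also bounds the numbers of layers, scopes and variables. Let $q$ bound the domain sizes, and put

$$\Lambda=5\kappa^2s .$$

For a scope $S$, let $\mathcal N_S$ be the set of non-sum layers with scope $S$. These are input layers if $|S|=1$, and Kronecker layers otherwise.

Let $V_\ell$ be the span of the units of $\ell$, and let $b_1,\dots,b_d$ be an orthonormal basis of it. The *leverage score* of an assignment $z$ to $\mathrm{sc}(\ell)$ is

$$k_\ell(z)=\sum_{j=1}^d|b_j(z)|^2=\ell(z)^\dagger G(\ell)^+\ell(z),$$

where $^+$ denotes the pseudoinverse. We use three immediate properties.

- $k_\ell(z)$ is the least $k\ge0$ such that $|g(z)|^2\le k\|g\|^2$ for all $g\in V_\ell$.
- $\sum_zk_\ell(z)=\dim V_\ell$.
- $k_{\ell_1\otimes\ell_2}=k_{\ell_1}k_{\ell_2}$.

Suppose we are given a real function $u_S$ on the assignments to each scope $S$. For an input layer $\ell$ with scope $S$, put $\Delta_\ell=u_S$. For a product layer $\ell$ that splits $S$ into $A$ and $B$, put

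$$\Delta_\ell(z)=u_S(z)-u_A(z_A)-u_B(z_B).$$

The next lemma is where bounded interference enters the analysis.

**Lemma A.2.** *For every layer $\ell$ with scope $S$,*

$$k_\ell(z)\le\kappa^2s\sum_{\ell'\in\mathcal N_S}k_{\ell'}(z),\tag{2}$$

$$\sum_zk_\ell(z)u_S(z)^2\le\kappa^2s\,\dim V_\ell\,\sum_{\ell'}\sum_{z'}k_{\ell'}(z')\Delta_{\ell'}(z')^2 .\tag{3}$$

*In (3), $\ell'$ ranges over the non-sum layers below $\ell$.*

*Proof.* With $\ell'$ ranging over these layers, we claim that

$$u_S\,\ell=\sum_{\ell'}\Delta_{\ell'}\,\ell^{[\ell']}.\tag{4}$$

Indeed, the functions $\Delta_{\ell'}$ of the non-sum layers in any one induced tree telescope to $u_S$, because sum layers preserve scopes. Multiplying by the term of that tree and summing over trees gives (4).

Let $g=v^\dagger\ell$ have norm $1$, and write $g^{[\ell']}=v^\dagger\ell^{[\ell']}$. By (1), $\|g^{[\ell']}\|\le\kappa$. Split an assignment to $S$ as $(z',z'')$, where $z'$ assigns $\mathrm{sc}(\ell')$. By decomposability, $g^{[\ell']}(\cdot,z'')\in V_{\ell'}$ for every $z''$. Hence

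$$\sum_{z''}\big|g^{[\ell']}(z',z'')\big|^2\le k_{\ell'}(z')\,\big\|g^{[\ell']}\big\|^2\le\kappa^2k_{\ell'}(z').\tag{5}$$

Every induced tree of $\ell$ contains exactly one layer of $\mathcal N_S$, so $g=\sum_{\ell'\in\mathcal N_S}g^{[\ell']}$. By (5) and Cauchy–Schwarz, $|g(z)|^2$ is at most the right side of (2). This proves (2).

Next, (4), the triangle inequality and (5) give

$$\|u_Sg\|\le\kappa\sum_{\ell'}\Big(\sum_{z'}k_{\ell'}(z')\Delta_{\ell'}(z')^2\Big)^{1/2}.$$

Square this inequality, apply Cauchy–Schwarz to its at most $s$ summands, and sum over an orthonormal basis of $V_\ell$. The result is (3). ∎

### A.3 A Particle Dynamics with an Additive Gap

List the distinct scopes as $S_1,S_2,\dots$ in order of non-decreasing size. The last one is $\mathbf Z$. Call a weight function $w_S$ on the assignments to $S$ *accurate* if

$$\tfrac14\sum_{\ell\in\mathcal N_S}k_\ell(z)\le w_S(z)\le4\sum_{\ell\in\mathcal N_S}k_\ell(z)\quad\text{for all }z.\tag{6}$$

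Add an empty state $\bot$ with $w_S(\bot)=1$. Let $C_S=1+\sum_zw_S(z)$ and $\nu_S=w_S/C_S$, restricted to the states of positive weight.

Fix $t$, and assume that the weights of $S_1,\dots,S_t$ are accurate. For these scopes and their layers, (2) and (6) give

$$1\le C_S\le1+4s\le\Lambda,\qquad k_\ell\le\Lambda\,w_{\mathrm{sc}(\ell)}.\tag{7}$$

For a product layer $\ell$ that splits $S$ into $A$ and $B$, applying (7) to $\ell$ and to its two factors gives

$$k_\ell(z)\le\Lambda^2\min\{w_S(z),\,w_A(z_A)w_B(z_B)\}.\tag{8}$$

Let $\nu^{(t)}=\nu_{S_1}\otimes\dots\otimes\nu_{S_t}$ and $\mathcal N=\bigcup_{j\le t}\mathcal N_{S_j}$. Each $\ell\in\mathcal N$ defines a move $Q_\ell$ on states $\omega=(\omega_{S_1},\dots,\omega_{S_t})$.

- If $\ell$ is an input layer with scope $S$, resample $\omega_S$ from $\nu_S$.
- If $\ell$ splits $S$ into $A$ and $B$, propose the exchange
 $$(\omega_S,\omega_A,\omega_B):\quad(z,\bot,\bot)\longleftrightarrow(\bot,z_A,z_B)$$
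 whenever the triple has one of these two forms. Their weights are $w_S(z)$ and $w_A(z_A)w_B(z_B)$. Accept with probability $\min\{1,\text{new weight}/\text{old weight}\}$. In all other cases, do nothing.

The kernel $Q^{(t)}$ applies each $Q_\ell$ with probability $1/(2s)$, and otherwise stays in place. It is $\nu^{(t)}$-reversible. It stays in place with probability at least $1/2$, so its spectrum is non-negative. Running it requires $C_S$ only for $|S|=1$, where it is a sum of at most $q+1$ terms.

**Lemma A.3.** *Every additive function $U$ satisfies $\mathcal E_{Q^{(t)}}(U)\ge\Lambda^{-8}\operatorname{Var}_{\nu^{(t)}}(U)$.*

*Proof.* After subtracting a constant, write $U=\sum_Su_S(\omega_S)$ with $u_S(\bot)=0$. Set $u_S=0$ on assignments of weight zero. Put

$$\mathcal D=\sum_{\ell\in\mathcal N}\sum_zk_\ell(z)\Delta_\ell(z)^2 .$$

For a product layer, (7) and (8) give

$$\mathcal E_{Q_\ell}(U)=\sum_z\frac{\min\{w_S(z),w_A(z_A)w_B(z_B)\}}{C_SC_AC_B}\,\Delta_\ell(z)^2\ge\Lambda^{-5}\sum_zk_\ell(z)\Delta_\ell(z)^2 .$$

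For an input layer, keeping only the transitions to and from $\bot$ gives

$$\mathcal E_{Q_\ell}(U)\ge\sum_z\frac{w_S(z)}{C_S^2}\,u_S(z)^2\ge\Lambda^{-3}\sum_zk_\ell(z)\Delta_\ell(z)^2 .$$

Therefore $\mathcal D\le2s\Lambda^5\,\mathcal E_{Q^{(t)}}(U)$.

Every non-sum layer below a layer of $\mathcal N$ is again in $\mathcal N$. Also $\sum_\ell\dim V_\ell\le s$. By independence, (6) and (3),

$$\operatorname{Var}(U)\le\sum_S\sum_zw_S(z)u_S(z)^2\le4\sum_{\ell\in\mathcal N}\sum_zk_\ell(z)u_{\mathrm{sc}(\ell)}(z)^2\le4\kappa^2s^2\,\mathcal D .$$

The claim follows because $8\kappa^2s^3\le\Lambda^3$. ∎

Two more lemmas let us pass from one scope to the next.

**Lemma A.4.** *Given $T_0=\lceil\Lambda^6\ln(1/\eta)\rceil$ independent samples from $\nu^{(t-1)}$, one can produce a sample whose law is within total variation distance $\eta$ of $\nu_{S_t}$.*

*Proof.* Write $S=S_t$. If $|S|=1$, sample directly. Otherwise, start from $\omega_S=\bot$ and repeat the following $T_0$ times: fill the other coordinates with a fresh sample from $\nu^{(t-1)}$, apply $Q^{(t)}$, and keep only $\omega_S$. This is a Markov chain with stationary distribution $\nu_S$.

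From $\bot$, the chain stays at $\bot$ with probability at least $1/2$. Now consider a state $z\ne\bot$. By (6), some $\ell\in\mathcal N_S$ has $k_\ell(z)\ge w_S(z)/(4s)$. If $\ell$ splits $S$ into $A$ and $B$, then (8) gives

$$w_A(z_A)w_B(z_B)\ge\Lambda^{-3}w_S(z).$$

The move of $\ell$ is chosen with probability at least $\Lambda^{-1}$, and $\omega_A=\omega_B=\bot$ with probability at least $\Lambda^{-2}$. So every state moves to $\bot$ with probability at least $\Lambda^{-6}$. Coupling with a stationary copy bounds the distance after $T_0$ steps by $(1-\Lambda^{-6})^{T_0}\le\eta$. ∎

**Lemma A.5.** *Let $z^1,\dots,z^M$ be independent samples from $\nu_S$, where $S=S_t$. For each layer $\ell$ with scope $S$, put*

$$\widehat G_\ell=\frac1{\#\{j:z^j=\bot\}}\sum_{j:\,z^j\ne\bot}\frac{\ell(z^j)\ell(z^j)^\dagger}{w_S(z^j)} .$$

*For some $M=O(\Lambda^6\varepsilon^{-2}\log(2s/\eta))$, with probability at least $1-\eta$ all these layers satisfy*

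$$(1-\varepsilon)G(\ell)\preceq\widehat G_\ell\preceq(1+\varepsilon)G(\ell).\tag{9}$$

*Proof.* Write $\ell=Hb$, where the entries of $b$ form an orthonormal basis of $V_\ell$. Then $G(\ell)=HH^\dagger$.

Consider the random matrix $b(z)b(z)^\dagger/w_S(z)$, taken to be zero at $z=\bot$. By (7), $b$ vanishes wherever $w_S$ does, so this matrix has mean $I/C_S$. Again by (7), its entries have modulus at most $\Lambda$. The indicator of $\bot$ has mean $1/C_S$.

Apply Hoeffding's inequality to this indicator and to the real and imaginary parts of the entries. Over all layers, these are at most $2s^2+1$ quantities. With probability at least $1-\eta$, each empirical mean is within $\varepsilon/(8s\Lambda)$ of its expectation. Each empirical matrix then lies between $(1-\varepsilon/4)I/C_S$ and $(1+\varepsilon/4)I/C_S$. The frequency of $\bot$ lies between $(1-\varepsilon/4)/C_S$ and $(1+\varepsilon/4)/C_S$. Divide, and multiply by $H$ on the left and $H^\dagger$ on the right. ∎

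### A.4 The Marginalization Algorithm

*Proof of Theorem 1.* Fix $\eta$, to be chosen below. Each $\nu^{(t)}$ has at most $s$ coordinates and at most $(1+q^s)^s$ states. Choose $\lambda$, $N$ and $T$ as small as Lemma A.1 allows for these bounds and $\gamma=\Lambda^{-8}$. Take $T_0$ and $M$ from Lemmas A.4 and A.5, and put $M'=N(1+T_0)$.

For $t=1,2,\dots$, stage $t$ receives a *stock* of $M'$ samples from $\nu^{(t-1)}$. For $t=1$, these are empty tuples. With $S=S_t$, the stage proceeds as follows.

1. **Define the weights.** If $|S|=1$, compute $w_S=\sum_{\ell\in\mathcal N_S}k_\ell$ exactly. Otherwise set
 $$w_S=\sum_{\ell_1\otimes\ell_2\in\mathcal N_S}\hat k_{\ell_1}\hat k_{\ell_2},\qquad\hat k_\ell(z)=\ell(z)^\dagger\widehat G_\ell^+\ell(z).$$
 The required Gram estimates come from earlier stages. Each value of $w_S$ can be computed in polynomial time.
2. **Build a population.** Use $NT_0$ stock samples in Lemma A.4 to draw $N$ samples from $\nu_S$. Attach them to the remaining $N$ stock samples.
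3. **Amplify.** Apply Lemma A.1 to this population and $Q^{(t)}$, obtaining $M+M'$ samples from $\nu^{(t)}$.
4. **Estimate.** Use the first $M$ samples in Lemma A.5 to compute $\widehat G_\ell$ for the layers with scope $S$. Pass the other $M'$ samples to the next stage.

Return the estimate $\widehat G_c$ of the output layer, whose Gram matrix is the number $p(\mathbf y)$. If a step is undefined, abort.

**Correctness.** Suppose that all earlier estimates satisfy (9). Since $\varepsilon\le1/2$, the matrices $\widehat G_\ell$ and $G(\ell)$ have the same range, and $k_\ell/2\le\hat k_\ell\le2k_\ell$. So the weights in step 1 are accurate, and Lemmas A.3–A.5 apply.

Compare the algorithm with an ideal process in which steps 2 and 3 return exact samples, independent of each other and of the past given the weights. Stop both processes if (9) fails. In the ideal process, the new stock is conditionally independent of the Gram estimates, and hence of the next weight function. The lemmas therefore apply at each stage, conditionally on the estimates so far.

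Replace the real steps by ideal ones in chronological order. In each stage, step 2 costs at most $N\eta$ in total variation distance and step 3 costs at most $(M+M')\eta$. Step 4 fails with probability at most $\eta$. The total error is at most

$$s\,(N+M+M'+1)\,\eta .$$

The factor in front of $\eta$ is polynomial in $\Lambda$, $\log q$, $1/\varepsilon$ and $\log(1/\eta)$. Taking $\eta=(\varepsilon\delta/(\Lambda q))^{C}$ for a large enough absolute constant $C$ makes the error at most $\delta/2$.

**Running time.** There are at most $s$ stages. Each makes at most $NT_0+(M+M')T$ steps of $Q^{(t)}$ and does a polynomial amount of linear algebra. No stage calls an earlier one. For estimation we have $q\le|c|$, which gives the stated bound.

**Sampling.** Run the algorithm with $\varepsilon=1/2$ on the original finite domains. Go through the $\mathbf Z$-coordinates $z$ of the final stock. Reject $\bot$, and accept any other $z$ with probability

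$$\frac{|c(\mathbf y,z)|^2}{2\Lambda\,\widehat G_c\,w_{\mathbf Z}(z)} .$$

This is at most $1$ by (7) and (9). In the ideal process, the first accepted sample has exactly the required law. Each trial succeeds with probability $p(\mathbf y)/(2\Lambda\widehat G_cC_{\mathbf Z})\ge1/(3\Lambda^2)$. Since $M'\ge T_0$, all trials fail with probability at most $\eta\le\delta/2$. ∎

### A.5 Well-Conditioned Inputs Bound Interference

*Proof of Theorem 2.* Let $\ell'$ be below $\ell$, and choose $X\in\mathrm{sc}(\ell')\cap\mathbf Z$. The input functions $f_1,f_2,\dots$ over $X$ are linearly independent. Let $\Pi$ be the linear map on their span that fixes those in layers below $\ell'$ and sends the others to zero. If $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of their Gram matrix, then

$$\Big\|\Pi\sum_ja_jf_j\Big\|^2\le\lambda_{\max}\sum_j|a_j|^2\le\frac{\lambda_{\max}}{\lambda_{\min}}\Big\|\sum_ja_jf_j\Big\|^2 .$$

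So $\|\Pi\|\le\sqrt\chi$.

By (U4) and decomposability, two different inputs of a layer never have a common input layer below them. Hence there is a unique path from $\ell$ to each layer below it. An induced tree of $\ell$ contains exactly one input layer over $X$. By uniqueness of paths, this input layer is below $\ell'$ if and only if the tree contains $\ell'$.

Letting $\Pi$ act on the variable $X$, we get $\ell^{[\ell']}=\Pi\ell$. Since $X$ is integrated out, $\|v^\dagger\ell^{[\ell']}\|\le\sqrt\chi\,\|v^\dagger\ell\|$ for all $v$. This is (1) with $\kappa=\sqrt\chi$. Now apply Thm. 1. ∎

### A.6 Noise Bounds Interference

It suffices to bound the contributions of blocks.

**Lemma A.6.** *Suppose that a circuit has $n$ blocks, and that $G(\ell^{[e]})\preceq\tau^2G(\ell)$ for every layer $\ell$ and every block $e$ of its sub-circuit. Then the interference is at most $\max\{1,n\tau\}$.*

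*Proof.* Let $\ell'$ be below $\ell$. If some path from $\ell$ to $\ell'$ uses no block, then every induced tree contains $\ell'$, and $\ell^{[\ell']}=\ell$.

Otherwise, let $\mathcal B$ be the set of blocks that occur as the last block on a path from $\ell$ to $\ell'$. A tree contains $\ell'$ exactly when it contains a block of $\mathcal B$. It contains at most one such block, since it reaches $\ell'$ along at most one path. So $\ell^{[\ell']}=\sum_{e\in\mathcal B}\ell^{[e]}$, and the triangle inequality gives the claim. ∎

*Proof of Theorem 3(a).* We turn the signs into variables $R_e\in\{\pm1\}$, each with the uniform probability measure. The extended scope of a layer will also contain $R_e$ for every block $e$ of its sub-circuit.

Consider a block $e$ from a sum layer $\ell$ to its input $\ell_j$. Before applying the matrix of $e$, multiply $\ell_j$ by the input function $1+\mathrm i\sigma R_e$. Then multiply by the constant function $1$ of each noise variable of $\ell$ that is still missing. Use new input layers and new binary product layers for all these factors.

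The padding makes the resulting circuit $c^+$ smooth. It is decomposable because the two sub-circuits of an original product layer share no block. It has size $O(|c|^3)$, has the same blocks as $c$, and computes $c^+(\mathbf x,r)=c_r(\mathbf x)$. The required marginal of $p_\sigma$ is thus the answer to the query on $c^+$ that integrates out $\mathbf Z$ and all the $R_e$.

Let $\ell$ be a layer of $c^+$, and let $e$ be a block of its sub-circuit. The term of an induced tree depends on $R_e$ through the factor $1+\mathrm i\sigma R_e$ if the tree contains $e$. Otherwise it is constant in $R_e$. Hence $\ell^{[e]}=\Pi_e\ell$, where

$$\Pi_e(a+bR_e)=\frac b{\mathrm i\sigma}\,(1+\mathrm i\sigma R_e).$$

This operator has norm $\sqrt{1+\sigma^2}/\sigma\le2/\sigma$. By Lemma A.6, the interference is at most $2|c|/\sigma$, for all $\mathbf Z$ and $\mathbf y$. Now apply Thm. 1. ∎

*Proof of Theorem 3(b).* Regard each unit as a layer, so that each scalar weight is a block. Let $\xi_e$ be the multiplier of the weight $e$. Fix a unit $g$ and a weight $e$ of its sub-circuit, and condition on all other multipliers. Then

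$$g=g_0+\xi_eg_1,\qquad g^{[e]}=\xi_eg_1,$$

for fixed functions $g_0$ and $g_1$.

If $\|g_1\|=0$, then $\|g^{[e]}\|=0$. Otherwise, $\|g\|^2$ is a non-negative quadratic in $\xi_e$ with leading coefficient $\|g_1\|^2$. So $\|g\|\ge|\xi_e-\xi^*|\,\|g_1\|$ for some real $\xi^*$. Since $|\xi_e|\le2$,

$$\Pr\big[\|g^{[e]}\|>\tau\|g\|\big]\le\Pr\big[|\xi_e-\xi^*|<2/\tau\big]\le\frac2{\tau\sigma}.$$

Take $\tau=4|c|^2/(\sigma\delta)$, and apply a union bound over the at most $|c|^2$ pairs $(g,e)$. By Lemma A.6, the interference is at most $4|c|^3/(\sigma\delta)$, except with probability $\delta/2$. Run Thm. 1 with this bound and failure probability $\delta/2$. ∎

### A.7 Marginalizing Unitary Circuits Without (U4)

*Proof of Theorem 4.* **(a)** An induced tree uses each block at most once, so $\mathbb E_rc_r=c$. Jensen's inequality gives $p_\sigma\ge|c|^2$.

Fix $r$, and take Gram matrices with all variables of $\mathbf X$ integrated out. Let $n_\ell$ be the number of sum layers below $\ell$. We show by induction that every layer of $c_r$ satisfies

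$$G(\ell)\preceq(1+\sigma^2)^{n_\ell}I .$$

For input layers, this is (U1). For a Kronecker layer, $G(\ell)=G(\ell_1)\otimes G(\ell_2)$ and $n_\ell=n_{\ell_1}+n_{\ell_2}$. The Gram matrix of a Hadamard layer is a principal submatrix of this Kronecker product.

For a sum layer, let $X$ be the variable given by (U2). With the other variables fixed, the units of different inputs lie in the spans of disjoint sets of input functions over $X$. By (U1), these spans are orthogonal. Using (U3) and $n_{\ell_j}\le n_\ell-1$,

$$G(\ell)=(1+\sigma^2)\sum_jW_jG(\ell_j)W_j^\dagger\preceq(1+\sigma^2)^{n_\ell}I .$$

Thus $\int p_\sigma\le(1+\sigma^2)^{|c|}\le e^{\rho/2}\le1+\rho$. The normalization of $p_\sigma$ dominates $|c|^2/(1+\rho)$. Since $\int|c|^2=1$, the total variation distance is at most $\rho$. Its marginals are ratios of quantities estimated by Thm. 3(a).

**(b)** Take $\rho=\varepsilon\delta/6$, and write $p_\sigma(\mathbf y)$ for the marginal of $p_\sigma$. By (a), $p_\sigma(\mathbf y)-p(\mathbf y)$ is non-negative and has integral at most $\rho$. Markov's inequality gives

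$$\Pr_{\mathbf y\sim p}\big[p_\sigma(\mathbf y)>(1+\varepsilon/3)\,p(\mathbf y)\big]\le3\rho/\varepsilon=\delta/2 .$$

Use Thm. 3(a) to compute an $(\varepsilon/3)$-estimate of $p_\sigma(\mathbf y)$, with failure probability $\delta/2$. Outside these two events, the result lies between $(1-\varepsilon/3)p(\mathbf y)$ and $(1+\varepsilon/3)^2p(\mathbf y)\le(1+\varepsilon)p(\mathbf y)$. ∎

### A.8 Exact Marginalization is #P-hard

The reduction encodes a counting problem in the inner product of two incompatible circuits, following Vergari et al. (2021) and LJV. We arrange it so that the stated conditions hold.

*Proof of Proposition 1.* Counting the independent sets of a graph $(V,E)$ is #P-hard (Provan and Ball, 1983). We may assume that there are no isolated vertices. Let $\iota$ be the number of independent sets.

For each pair of a vertex and an incident edge, introduce a variable with domain $\{0,1,2,3,4\}$. Give it one input layer, consisting of the five indicator functions.

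- For a vertex $v$, let $\alpha_v$ equal $1/2$ if all variables at $v$ have the same value in $\{0,1,3,4\}$, and $0$ otherwise. It is computed by Hadamard products followed by a sum layer.
- For an edge $e$, let $\beta_e$ equal $1/2$ if its two variables take the values $00$, $01$, $10$ or $22$, and $0$ otherwise. It is computed by a Kronecker product followed by a sum layer.

Each of these sum layers has one input, and its weight matrix is a row of norm $1$. Put $\alpha=\prod_v\alpha_v$ and $\beta=\prod_e\beta_e$. Both have norm $1$. The assignments on which both are nonzero correspond to the independent sets, so

$$\langle\alpha,\beta\rangle=\iota\,2^{-|V|-|E|}.$$

**(a)** Add a binary variable $Y$ with two one-unit input layers, whose tables are $f_1=(\frac35,\frac45)$ and $f_2=(\frac45,-\frac35)$. The circuit

$$c=\tfrac35f_1(Y)\,\alpha+\tfrac45f_2(Y)\,\beta$$

satisfies (U1)–(U3), with $Y$ as the variable required by (U2) at the root. Its marginal

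$$p(Y=0)=\frac{337+288\,\langle\alpha,\beta\rangle}{625}$$

determines $\iota$. This evidence has probability greater than $1/2$, so the hardness also applies to typical evidence.

**(b)** Extend each domain to $\{0,\dots,4\}\times\{0,1\}$, and give $\alpha$ and $\beta$ separate input layers. Replace the indicator $\mathbf 1_a$ by $\mathbf 1_a\otimes(1,0)$ in $\alpha$, and by $\mathbf 1_a\otimes(\frac7{25},\frac{24}{25})$ in $\beta$. The input Gram matrices have eigenvalues $1\pm\frac7{25}$, so $\chi=16/9$. The circuit $\frac35\alpha+\frac45\beta$ satisfies (U2)–(U4). Its partition function

$$1+\tfrac{24}{25}\big(\tfrac7{25}\big)^{2|E|}\,\iota\,2^{-|V|-|E|}$$

determines $\iota$. ∎

## B Related Work

**Tractable circuits with complex weights.** LJV is the closest work, and the circuit model and conditions (U1)–(U4) are theirs. Positive unital circuits (Zuidberg Dos Martires, 2025) also allow several partitionings with exact marginals, and their succinctness is studied by Gonçalves and Zuidberg Dos Martires (2026). In that model, different branches are added as positive semidefinite matrices, so they cannot cancel.

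**Randomized contraction.** Van den Nest (2011) estimates, to additive error, the overlap of two states that can be evaluated and sampled. This already handles sums of matrix-product states with bounded cancellation, including the instances of App. A.8. Theorem 1 constructs the required samplers when such sums and products are nested to any depth. Recursive sketches (Ahle et al., 2020) and the methods of Heddes et al. (2026) are organized around one tree or one given tensor network.

**Approximate counting.** Gore et al. (1997) gave a quasi-polynomial scheme for counting the words of a context-free language. Polynomial-time schemes followed for automata (Arenas et al., 2021), and then for grammars and decomposable Boolean circuits (Meel and de Colnet, 2026; see also arXiv:2612.23540). Our bottom-up alternation of sampling and estimation comes from this line of work. Those algorithms estimate sizes of unions of sets, so they do not face cancellation.

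**Population dynamics.** Walking between partial and complete assignments goes back to Sinclair and Jerrum (1989). Our split and merge moves form a reversible reaction system, in the spirit of Rabinovich et al. (1992) and Caputo and Sinclair (2023). Drawing many samples from a mixing tuple recalls the product replacement algorithm (Celler et al., 1995). The term *sample amplification* is due to Axelrod et al. (2020), who study it without access to a kernel. Leverage-score sampling (Drineas et al., 2006), the Efron–Stein decomposition and Carne's expansion are standard tools. To our knowledge, the amplification result of Lemma A.1 and the inequality (3) for signed circuits are new.
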